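# An $O(\log\log n)$-approximation for submodular unsplittable flow on trees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Unsplittable Flow problem (UFP) on trees, each task asks for a fixed amount of capacity along a path of an edge-capacitated tree, and we seek a most valuable set of tasks that fit together. We consider values given by a non-negative submodular function, which need not be monotone and is accessed through a value oracle. Adamaszek, Chalermsook, Ene and Wiese gave an $O(k\log n)$-approximation for $n$-vertex trees of pathwidth $k$, which is $O(\log^2 n)$ in general. We give a randomized polynomial-time $O(\log\log n)$-approximation for all trees, with arbitrary capacities and demands. It is based on a new polynomial-sized LP relaxation and a monotone contention resolution scheme for it. The same ratio holds with bag constraints or with a constant number of additional matroid constraints. We show that the worst-case integrality gap of our relaxation is $\Theta(\log\log n)$. We also show that no convex relaxation does much better: maximizing the multilinear extension over it has a worst-case gap of $\Omega(\log\log n/\log\log\log n)$.

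**Keywords** Unsplittable flow · Submodular maximization · Contention resolution · Integrality gap

**Mathematics Subject Classification** 68W25 · 90C05 · 90C27

## 1 Introduction

When requests compete for a shared resource, the benefit of serving one of them often shrinks as others are served. Submodular functions are the standard model for this effect. It is therefore natural to ask which packing constraints allow a submodular function to be maximized with a good guarantee.

Chekuri, Vondrák and Zenklusen [11] gave a general way to approach this question. One approximately maximizes the multilinear extension of the objective over a relaxation of the constraints and samples the elements independently. A *contention resolution (CR) scheme* then discards some sampled elements to restore feasibility. Neither the relaxation nor the scheme depends on the objective, and schemes for different constraints can be combined.

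This paper concerns the constraints of the Unsplittable Flow problem (UFP) on trees. Every task has a demand and a path in a tree, and the selected tasks that use an edge must fit within its capacity. Under the *no-bottleneck assumption*, which says that no demand exceeds the smallest capacity, constant-factor approximations are known for linear [10] and submodular [11] objectives. Without this assumption, the natural LP has an $\Omega(n)$ integrality gap already on paths [8].

For general instances with a linear objective, Chekuri, Ene and Korula [9] obtained an $O(\log^2 n)$-approximation. Friggstad and Gao [12] matched this ratio with an LP. They also showed that the gap remains $\Omega(\sqrt{\log n})$ when all rank constraints are added to the natural LP. For submodular objectives, Adamaszek, Chalermsook, Ene and Wiese [1] gave an $O(k\log n)$-approximation on trees of pathwidth $k$, together with a polynomial-sized relaxation of the same quality. Their ratio is $O(\log n)$ on paths and $O(\log^2 n)$ on arbitrary trees. To our knowledge, no better ratio for arbitrary trees has been published, even for linear objectives.

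**Our contributions.** We remove the dependence on the pathwidth and improve the dependence on $n$ exponentially.

**Theorem 1** *There is a randomized polynomial-time $O(\log\log n)$-approximation for UFP on $n$-vertex trees with a non-negative submodular objective given by a value oracle. Moreover, the problem has a polynomial-sized LP relaxation with a monotone $(\Omega(1),\Omega(1/\log\log n))$-balanced CR scheme, and hence with integrality gap $O(\log\log n)$.*

The proof has two main ingredients. The first deals with the fact that a task which nearly fills an edge can be incompatible with a crowd of tiny tasks, although it is compatible with each of them. Our LP lets such a task choose a fractional set of narrower edges, whose total capacity fits into the room that the task leaves free. Traffic through these edges is automatically harmless, and all other traffic is declared to be in conflict with the task. In this way feasibility reduces to pairwise conditions.

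The second ingredient replaces the centroid decomposition used in [1, 9], which halves the instance in each round and so loses a factor of $\log n$. One round of our decomposition sets aside two easy sets of tasks and splits an instance of fractional size $\mu$ into almost independent instances of fractional size $\mu^{3/4}$. Thus $O(\log\log n)$ rounds suffice.

Since the rounding is a monotone CR scheme, further constraints can be added. In *Bag-UFP* the tasks are partitioned into bags, and at most one task of each bag may be chosen. This is a single matroid constraint, so the next theorem improves the $O(k\log n)$ ratio of [1] for Submodular Bag-UFP on trees.

**Theorem 2** *Suppose that, in the setting of Theorem 1, the solution must also be independent in $\ell$ matroids given by independence oracles. Then there is a randomized polynomial-time $O((\ell+1)\log\log n)$-approximation.*

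Finally, our analysis is tight, and a different relaxation could lower the gap by at most a factor of $O(\log\log\log n)$.

**Theorem 3** *Each of the following holds for infinitely many $n$.*

1. *There is an instance with a linear objective on which the relaxation of Theorem 1 has integrality gap at least $\frac14\log\log n$.*
2. *There is an instance with a monotone submodular objective on which the multilinear extension has integrality gap $\Omega(\log\log n/\log\log\log n)$ over every convex relaxation, including the convex hull of the feasible solutions.*

Theorem 3 concerns relaxations and is not a hardness-of-approximation result.

**Other related work.** On paths with a linear objective, UFP has a constant-factor approximation [4], extended formulations with constant gap [2], and a PTAS [14]. For linear Bag-UFP on paths with $m$ tasks, the ratio $O(\log m)$ of [7] was improved to $O(\log m/\log\log m)$ in [13]. For recent progress on trees with unit demands, see [15].

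We use several known ideas. Our local constraints are in the spirit of the clique constraints of [9, 12]. We round by sampling and alteration as in [6, 11], group small demands by powers of two as in [10, 16], and delete a random layer as in Baker's shifting technique [3]. The first part of Theorem 3 realizes Walczak's weighting [19] of the Burling graphs [5] as a flow instance; a description of these graphs by trees appears in [18]. Krawczyk, Pawlik and Walczak [17] color triangle-free rectangle overlap graphs, which include the Burling graphs, with $O(\log\log n)$ colors. Our Lemma 8 is a statement of a similar kind, with a different proof.

## 2 Preliminaries

**Formal problem definitions.** We are given a tree $T=(V,E)$ with $n=|V|$ vertices and positive integer capacities $u_e$, and a set $\mathcal T$ of tasks. Task $i$ has a positive integer demand $d_i$ and a path $p_i$ in $T$ with at least one edge. A set $S\subseteq\mathcal T$ is *feasible* if $\sum_{i\in S:\,e\in p_i}d_i\le u_e$ for all $e\in E$. We discard every task that is infeasible on its own.

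The objective $f:2^{\mathcal T}\to\mathbb R_{\ge0}$ is *submodular*, meaning that $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. We write OPT for its maximum over the feasible sets. Approximation ratios refer to the expected value of the output. Logarithms are to base 2, and we do not optimize constants.

**Paths.** We root $T$ arbitrarily and regard a path as containing both its vertices and its edges. The vertex of a path $Q$ closest to the root is $\operatorname{top}(Q)$. We use two elementary facts.

**Observation 1** *Let $P$ and $Q$ be paths of $T$ with a common vertex.*

- (a) *One of them contains the top of the other.*
- (b) *For every vertex $a$ of $P$, the vertex of $Q$ closest to $a$ lies on $P$.*

**CR schemes.** For $x\in[0,1]^{\mathcal T}$, let $\mathbf R(x)$ contain each task $i$ independently with probability $x_i$. The *multilinear extension* of $f$ is $F(x)=\mathbb E[f(\mathbf R(x))]$. A *relaxation* is a convex set $\mathbf P\subseteq[0,1]^{\mathcal T}$ that contains the indicator vectors of all feasible sets. Its *integrality gap* is $\sup_{x\in\mathbf P}F(x)/\mathrm{OPT}$; for linear $f$ this is the usual notion. A polytope is *down-monotone* if it is closed under decreasing coordinates towards zero, and *solvable* if linear functions can be optimized over it in polynomial time.

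**Definition 1** ([11]) A *$(b,c)$-balanced CR scheme* for $\mathbf P$ maps each $x\in b\mathbf P$ and $A\subseteq\mathcal T$ to a random feasible set $\pi_x(A)\subseteq A\cap\operatorname{support}(x)$, such that
$$\Pr[i\in\pi_x(\mathbf R(x))\mid i\in\mathbf R(x)]\ge c\qquad\text{for all }i\in\operatorname{support}(x).$$
It is *monotone* if $\Pr[i\in\pi_x(A)]\ge\Pr[i\in\pi_x(A')]$ whenever $i\in A\subseteq A'$.

**Theorem 4** ([11, Theorems 1.1, 1.3 and 1.5]) *Consider a downward-closed family of feasible sets that contains all singletons. Let $\mathbf P$ be a solvable down-monotone polytope that is a relaxation of this family and has a polynomial-time monotone $(b,c)$-balanced CR scheme. Then, for every non-negative submodular objective, the integrality gap of $\mathbf P$ is at most $1/(bc)$, and there is a randomized polynomial-time $O(1/(bc))$-approximation.*

## 3 Cut relaxation for submodular UFP on trees

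This section proves Theorem 1. We state the relaxation in Sect. 3.1. In Sect. 3.2 we derive from a fractional solution pairwise conditions that imply feasibility. In Sect. 3.3 we divide the tasks into $O(\log\log n)$ classes in which these conditions are easy to meet. The CR scheme follows in Sect. 3.4.

### 3.1 A polynomial-sized relaxation

Task $i$ is *big on* an edge $e$ if $e\in p_i$ and $d_i>u_e/8$. Let $\mathcal Q$ be the set of the $\binom n2$ paths of $T$ with at least one edge.

**Variables.** There are three kinds of variables.

- For each task $i$, a variable $x_i\in[0,1]$.
- For each task $i$, each edge $e$ on which $i$ is big, and each edge $g$ with $u_g<u_e$, a variable $y(i,e,g)\ge0$.
- For each task $i$ and each $Q\in\mathcal Q$, a variable $z(i,Q)\ge0$.

We write $y(i,e,Q)$ for the sum of $y(i,e,g)$ over the edges $g\in Q$ with $u_g<u_e$. One should think of $y(i,e,\cdot)/x_i$ as a fractional cut that protects $i$ on $e$. The variable $z(i,Q)$ pays for a path $Q$ that reaches $e$ without crossing this cut.

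**Constraints.** The relaxation **Cut-LP** is
$$\sum_{i:\,e\in p_i}d_ix_i\le u_e\qquad\text{for all }e\in E,\tag{1}$$
$$\sum_{g:\,u_g<u_e}u_g\,y(i,e,g)\le\tfrac12(u_e-d_i)\,x_i\qquad\text{whenever $i$ is big on $e$},\tag{2}$$
$$z(i,Q)+y(i,e,Q)\ge x_i\qquad\text{whenever $i$ is big on $e$ and $e\in Q\in\mathcal Q$},\tag{3}$$
$$\sum_{i:\,v\in p_i}z(i,Q)\le76\qquad\text{for all $Q\in\mathcal Q$ and all vertices $v\in Q$}.\tag{4}$$
Let $\mathbf P$ be the projection of its feasible region onto the variables $x$.

**Lemma 1** *The polytope $\mathbf P$ is a solvable down-monotone relaxation.*

*Proof* The LP has polynomial size, so $\mathbf P$ is solvable. Multiplying all variables of one task by a factor in $[0,1]$ preserves every constraint, so $\mathbf P$ is down-monotone.

Let $I$ be a feasible set and $x$ its indicator vector. All variables of tasks outside $I$ are set to zero. Suppose that $i\in I$ is big on $e$. Starting from $y(i,e,\cdot)=0$, we do the following for every $j\in I\setminus\{i\}$ that uses $e$, and for each of the two sides of $e$ in $p_j$. Among the edges $g$ on that side such that $u_g<u_e$ and $j$ is big on $g$, we take the one closest to $e$, if there is any, and add $1/32$ to $y(i,e,g)$.

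Each such edge has $u_g<8d_j$, so $j$ adds at most $d_j/2$ to the left side of (2). The demands of these tasks $j$ sum to at most $u_e-d_i$. Hence (2) holds.

For $i\in I$, we set $z(i,Q)=1$ if $i$ is big on some edge $e\in Q$ with $y(i,e,Q)<1$, and we call such an edge a *witness*. Otherwise we set $z(i,Q)=0$. Then (1) and (3) hold.

To verify (4), fix $Q$ and $v$. Choose a witness $e_j$ for each task $j$ with $v\in p_j$ and $z(j,Q)=1$. It suffices to show that at most 38 of these tasks have their witness on a given side of $v$ in $Q$. Among the tasks of one side, let $i$ be one whose witness $e=e_i$ is closest to $v$. Every task $j$ of this side contains $v$ and $e_j$, and therefore uses $e$.

Since $I$ is feasible, at most 7 of these tasks are big on $e$, including $i$. If $j$ is not big on $e$, then $u_{e_j}<8d_j\le u_e$. In that case $j$ added $1/32$ to $y(i,e,g)$ for an edge $g$ that equals $e_j$ or lies between $e$ and $e_j$. This edge is on $Q$. As $y(i,e,Q)<1$, there are at most 31 such tasks $j$. The total is at most $7+31=38$. □

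### 3.2 From capacities to pairwise conditions

Throughout Sects. 3.2 and 3.3 we fix a solution $(x,y,z)$ of Cut-LP and ignore all tasks with $x_i=0$. The *mass* of a set $W$ of tasks is $x(W)=\sum_{i\in W}x_i$.

**Definition 2** Task $i$ *blocks* a path $Q$ *at* an edge $e\in Q$ if $i$ is big on $e$ and $y(i,e,Q)<x_i/2$. It *blocks* $Q$ if it does so at some edge. Two distinct tasks *conflict* if one of them blocks the path of the other.

Conflicting tasks share an edge. Set $C=152$.

**Lemma 2** *Blocking has the following properties.*

- (a) *If $i$ blocks $Q$ at $e$, then $i$ blocks every subpath of $Q$ that contains $e$.*
- (b) *For every $Q\in\mathcal Q$ and every vertex $v\in Q$, the tasks that block $Q$ and whose paths contain $v$ have mass at most $C$.*

*Proof* Part (a) holds because $y\ge0$. If $i$ blocks $Q$, then $z(i,Q)>x_i/2$ by (3). Part (b) now follows from (4). □

Avoiding conflicts will take care of the edges that carry a big task. The next lemma takes care of the other edges.

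**Lemma 3** *In polynomial time we can compute sets $M(j)\subseteq\mathcal T\setminus\{j\}$ of mass at most 20 with the following property. Suppose that $S\cap M(j)=\emptyset$ for all $j\in S$. Then, for every edge $e$, the tasks of $S$ that use $e$ and are not big on $e$ have total demand at most $u_e$.*

*Proof* The *scale* of task $i$ is $\lceil\log d_i\rceil$. We split $p_i$ at its top into one or two edge-disjoint vertical paths, called *legs*. Each leg inherits the scale and the mass $x_i$ of its task. We order all legs by the position of their lower endpoints in a depth-first preorder of $T$, breaking ties in a fixed way.

For a leg $\alpha$, let $L(\alpha)$ be the set of legs of the same scale that contain the highest edge of $\alpha$. A leg $\alpha'\in L(\alpha)\setminus\{\alpha\}$ is *close to* $\alpha$ if the legs of $L(\alpha)$ strictly between $\alpha$ and $\alpha'$ have mass less than 4. On each side of $\alpha$ in the order, the close legs have mass less than 5. Let $M(j)$ consist of the tasks with a leg that is close to a leg of $j$. Then $x(M(j))\le20$ and $j\notin M(j)$.

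Fix an edge $e$ and a scale $a$, and let $\xi_a$ be the mass of all tasks of scale $a$ that use $e$. We claim that at most $1+\xi_a/4$ of these tasks are in $S$. List in order the legs through $e$ of those that are in $S$, and consider two consecutive ones. Name them $\alpha$ and $\alpha'$ so that $\alpha'$ reaches at least as high as $\alpha$. Then $\alpha'\in L(\alpha)$, but $\alpha'$ is not close to $\alpha$. So the legs of $L(\alpha)$ strictly between them have mass at least 4.

Each of these intermediate legs starts in the subtree below $e$, because that subtree is an interval of the preorder. It also contains the highest edge of $\alpha$, and hence it contains $e$. Different consecutive pairs have disjoint sets of intermediate legs, and each task has at most one leg through $e$. This proves the claim.

If a task of scale $a$ uses $e$ and is not big on $e$, then $2^a<u_e/4$. We also have $2^a<2d_i$ for every task $i$ of scale $a$. Using (1), the demand in question is at most
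$$\sum_{a:\,2^a<u_e/4}2^a\Bigl(1+\frac{\xi_a}4\Bigr)\le\frac{u_e}2+\frac12\sum_{i:\,e\in p_i}d_ix_i\le u_e.\qquad\square$$

**Lemma 4** *If no two tasks of $S$ conflict and $S\cap M(j)=\emptyset$ for all $j\in S$, then $S$ is feasible.*

*Proof* We verify the capacity constraint of each edge $e$ by induction on $u_e$. If no task of $S$ is big on $e$, we apply Lemma 3. Suppose that $i\in S$ is big on $e$. Every other task $j\in S$ that uses $e$ satisfies $y(i,e,p_j)\ge x_i/2$, since $i$ does not block $p_j$. The induction hypothesis and (2) give
$$\sum_{j\in S\setminus\{i\}:\,e\in p_j}d_j\le\frac2{x_i}\sum_{g:\,u_g<u_e}y(i,e,g)\sum_{j\in S:\,g\in p_j}d_j\le\frac2{x_i}\sum_{g:\,u_g<u_e}y(i,e,g)\,u_g\le u_e-d_i.\qquad\square$$

### 3.3 Partitioning into sparse sets

A task may conflict with a set of large mass. We look for sets in which each conflict can be charged to one of its two tasks, without charging any task too much.

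**Definition 3** A set $W$ of tasks is *$\kappa$-sparse* if there are sets $N(j)\subseteq W\setminus\{j\}$, for $j\in W$, each of mass at most $\kappa$, such that any two conflicting tasks $i,j\in W$ satisfy $i\in N(j)$ or $j\in N(i)$.

Whenever we compute a sparse set, we also compute the sets $N(j)$. The centroid decomposition gives a logarithmic bound, which will serve as our base case.

**Lemma 5** *Let $\lambda\ge0$ be an integer. A set $W$ of mass at most $2^\lambda$ can be partitioned in polynomial time into at most $\lambda+1$ sets that are $C$-sparse.*

*Proof* For $\lambda=0$, take $N(j)=W\setminus\{j\}$. Otherwise, place the mass of each task of $W$ on the top of its path. Choose a vertex $v$ such that each component of $T-v$ carries at most half of the mass.

The tasks of $W$ through $v$ form a $C$-sparse set: let $N(j)$ consist of the other such tasks that block $p_j$, and apply Lemma 2(b). Each remaining task lies within one component. We apply induction to the tasks of each component. Tasks in different components do not conflict, so the resulting partitions can be merged into at most $\lambda$ sets. □

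#### 3.3.1 Skeletons

A *skeleton* is a set $U\subseteq V$ that contains the root and is closed under taking lowest common ancestors. Its *cells* are the components of $T-U$. Its *segments* are the $|U|-1$ paths that join a non-root vertex of $U$ to its nearest proper ancestor in $U$.

**Lemma 6** *Let $U$ be a skeleton.*

- (a) *A cell $K$ has one or two neighbors in $U$. If it has one, no segment meets $K$. If it has two, they are the ends of a segment $Q_K$, and no other segment meets $K$. In that case, every path inside $K$ that meets $Q_K$ has its top on $Q_K$.*
- (b) *The path between two distinct vertices of $U$ is a union of segments.*
- (c) *Given non-negative vertex weights of total $w$ and a number $\tau>0$, we can find in polynomial time a skeleton $U'\supseteq U$ with $|U'|\le2(|U|+w/\tau)$ whose cells have weight at most $\tau$.*

*Proof* (a) The parent of the highest vertex of $K$ is in $U$. Every other neighbor of $K$ is a child of a vertex of $K$. Two such lower neighbors would have their lowest common ancestor in $K$, so there is at most one. If it exists, its segment climbs through $K$ to the upper neighbor. Conversely, a segment that meets $K$ has its whole interior in $K$, so it starts at a lower neighbor. Finally, $Q_K$ contains every ancestor in $K$ of each of its vertices, which gives the last assertion.

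(b) Consider two consecutive vertices of $U$ on the path. Their lowest common ancestor lies on the subpath that joins them and belongs to $U$, so it is one of the two. Hence this subpath is a segment.

(c) Process the vertices bottom-up. For a vertex $v$, consider $v$ together with the descendants that can be reached from it without entering a marked vertex. Mark $v$ if this set has weight more than $\tau$. The sets of the marked vertices are disjoint, so at most $w/\tau$ vertices are marked. Every component of unmarked vertices has weight at most $\tau$. Add the marked vertices to $U$ and close the result under lowest common ancestors, which at most doubles its size. □

A task is *global* for $U$ if its path contains a vertex of $U$. Otherwise it is *local*, and its path lies in one cell.

#### 3.3.2 One round of the decomposition

The next lemma is the core of the proof. It discards a set $D$, finishes two sets $Y$ and $Z$, and leaves the much smaller sets $X,W_1,\dots,W_s$ for recursion. Property (iv) will allow all recursive calls to share the same colors.

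**Lemma 7** *Let $\lambda\ge10^4$, let $h=\lfloor\sqrt\lambda\rfloor$, and let $W$ have mass at most $2^\lambda$. In time polynomial in $\lambda$ and the input size, we can sample a partition of $W$ into possibly empty sets $D,Y,Z,X,W_1,\dots,W_s$ with the following properties.*

- (i) *Each task is in $D$ with probability at most $1/h$.*
- (ii) *Each of $X,W_1,\dots,W_s$ has mass at most $2^{3\lambda/4}$.*
- (iii) *The sets $Y$ and $Z$ are $4C$-sparse.*
- (iv) *Tasks in different sets $W_a$ do not conflict. For each $j\in W_a$ we obtain a set $X(j)\subseteq X$ of mass at most $1/h$, such that every $i\in X\setminus X(j)$ that conflicts with $j$ blocks $p_j$ and satisfies $\operatorname{top}(p_j)\in p_i$.*

*Proof* For a skeleton $U$, let $B(U)$ be the set of tasks of $W$ that are global for $U$ and block a segment of $U$. The path of such a task contains an end of that segment. Indeed, otherwise it would meet the cell that contains the interior of the segment and avoid both neighbors of that cell, so the task would be local. Applying Lemma 2(b) at both ends of every segment gives
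$$x(B(U))\le2C|U|.\tag{5}$$

**A sequence of skeletons.** We construct skeletons $U_0\subseteq U_1\subseteq\dots\subseteq U_h$, and we write $X_t=B(U_0)\cup\dots\cup B(U_t)$.

- To obtain $U_0$, place the mass of each task of $W$ on the top of its path. Apply Lemma 6(c) with $\tau=2^{\lceil\lambda/2\rceil}$ to the skeleton that consists of the root alone.
- To obtain $U_{t+1}$, place the mass of each task of $X_t$ on each of the two endpoints of its path. Apply Lemma 6(c) with $\tau=1/h$ to $U_t$.

Let $\Gamma=18Ch$ and $m_t=4\cdot2^{\lambda/2}\,\Gamma^t$. We claim that $|U_t|\le m_t$ and $x(X_t)\le4Cm_t$ for all $t$. First, $|U_0|\le2(1+2^{\lambda/2})\le m_0$. If the size bounds hold up to index $t$, then (5) gives $x(X_t)\le2C(m_0+\dots+m_t)\le4Cm_t$. Consequently,
$$|U_{t+1}|\le2(m_t+8Chm_t)\le\Gamma m_t=m_{t+1},$$
which proves the claim.

Since $h\ge100$, we have $\Gamma=2736h\le2^{h/4}$, and thus $\Gamma^h\le2^{\lambda/4}$. It follows that
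$$x(X_{h-1})\le16C\cdot2^{\lambda/2}\,\Gamma^{h-1}\le2^{\lambda/2}\,\Gamma^h\le2^{3\lambda/4}.\tag{6}$$

**The partition.** Choose $t\in\{1,\dots,h\}$ uniformly at random. From now on, the words cell, segment, global and local refer to $U_t$. All tasks of $X_t$ are global, because the skeletons are nested. We define the following subsets of $W$.

- $X=X_{t-1}$ and $D=X_t\setminus X_{t-1}$.
- $Y$ consists of the global tasks outside $X_t$.
- $Z$ consists of the local tasks that block a segment.
- $W_1,\dots,W_s$ consist of the remaining local tasks, with one set for each cell.

**Properties (i) and (ii).** The $h$ possible sets $D$ are pairwise disjoint, which gives (i). The bound on $x(X)$ follows from (6). Every cell lies in a cell of $U_0$, so $x(W_a)\le2^{\lceil\lambda/2\rceil}\le2^{3\lambda/4}$.

**Property (iii).** For $j\in Y$, let $N(j)$ consist of the other tasks of $Y$ that block $p_j$. These sets cover all conflicts in $Y$, and we must bound their mass. Suppose that $i\in N(j)$ blocks $p_j$ at $e$.

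The edge $e$ cannot lie between two skeleton vertices of $p_j$. Otherwise $i$ would block a segment by Lemmas 6(b) and 2(a), and we would have $i\in B(U_t)\subseteq X_t$. Therefore $e$ has an end in a cell $K$ that contains an endpoint of $p_j$.

Since $i$ is global, $p_i$ contains a neighbor of $K$. By Observation 1(b), it also contains the vertex of $p_j$ closest to that neighbor. There are at most two choices for $K$, each with at most two neighbors. Hence every task of $N(j)$ passes through one of at most four fixed vertices of $p_j$. Lemma 2(b) gives $x(N(j))\le4C$.

For $j\in Z$, let $N(j)$ consist of the other tasks of $Z$ whose paths contain $\operatorname{top}(p_j)$. These sets cover all conflicts in $Z$ by Observation 1(a). Let $K$ be the cell of $j$. The task $j$ and all tasks of $N(j)$ lie in $K$, so the segment they block is $Q_K$. By Lemma 6(a), $\operatorname{top}(p_j)\in Q_K$. Lemma 2(b) gives $x(N(j))\le C$.

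**Property (iv).** Local tasks in different cells share no edge, so they do not conflict. Let $j\in W_a$ lie in the cell $K$, and let $X(j)$ consist of the tasks of $X$ with an endpoint in $K$. The construction of $U_t$ from $X_{t-1}=X$ ensures that $x(X(j))\le1/h$.

Suppose that $i\in X\setminus X(j)$ conflicts with $j$. Then $p_i$ meets $K$ and has both endpoints outside $K$. It therefore passes through two neighbors of $K$. So $Q_K\subseteq p_i$, and every edge shared by $p_i$ and $p_j$ is on $Q_K$.

If $j$ blocked $p_i$, it would block $Q_K$ by Lemma 2(a), contrary to $j\notin Z$. Hence $i$ blocks $p_j$. Finally, $p_j$ meets $Q_K$, so Lemma 6(a) gives $\operatorname{top}(p_j)\in Q_K\subseteq p_i$. □

#### 3.3.3 Recursion

**Lemma 8** *There is a randomized polynomial-time algorithm that colors some of the tasks, using a fixed set of $q=O(\log\log n)$ colors, such that every color class is $(5C+1)$-sparse and every task is colored with probability at least $1/2$.*

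*Proof* The tasks that are big on no edge do not conflict with each other, and they receive a color of their own. Let $W$ be the set of the other tasks. By (1), the tasks that are big on a given edge have mass at most 8. Thus $x(W)\le8n$.

Define
$$\lambda_r=(3/4)^r\lceil\log(8n)\rceil\qquad\text{and}\qquad h_r=\lfloor\sqrt{\lambda_r}\rfloor.$$
Let $R$ be the smallest $r\ge0$ with $\lambda_r<10^4$. Then $R=O(\log\log n)$. Summing backwards from $r=R-1$ gives
$$\sum_{r<R}\frac1{h_r}\le\sum_{r<R}\frac2{\sqrt{\lambda_r}}\le\frac2{100}\sum_{a\ge0}\Bigl(\frac34\Bigr)^{a/2}<\frac12.\tag{7}$$

We start with a call on $W$ at depth 0. A call at depth $r$ receives a set of mass at most $2^{\lambda_r}$.

- If $r<R$, it applies Lemma 7 with $\lambda=\lambda_r$. It leaves $D$ uncolored and gives $Y$ and $Z$ the colors $(r,1)$ and $(r,2)$. It then makes a call at depth $r+1$ on each non-empty set among $X,W_1,\dots,W_s$.
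- If $r=R$, it applies Lemma 5 with $\lambda=10^4$. It gives the resulting sets distinct colors from $(R,1),\dots,(R,10^4+1)$.

This uses $q=2R+10^4+2$ colors. The calls at one depth receive disjoint sets, so the running time is polynomial. By Lemma 7(i) and (7), a task stays uncolored with probability at most $1/2$.

Consider a color class and a task $j$ in it. We form the union of the following three sets.

1. The set $N(j)$ from the sparse set in which $j$ was colored. Its mass is at most $4C$.
2. The tasks that block $p_j$ and whose paths contain $\operatorname{top}(p_j)$. Their mass is at most $C$ by Lemma 2(b).
3. The union of the sets $X(j)$ over all calls that placed $j$ in some $W_a$. Its mass is less than 1 by (7).

The new set $N(j)$ is this union, restricted to the other tasks of the color class. Its mass is at most $5C+1$.

Let $i$ and $j$ be conflicting tasks of the class. If the same call colored them, the first set covers their conflict. Otherwise they were colored by different calls of the same depth, so an earlier call sent them to different recursive calls. By Lemma 7(iv), one of them, say $i$, went to $X$, and the other went to some $W_a$. By the same property, $i$ belongs to the second or the third set of $j$. □

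### 3.4 Submodular objective via a CR scheme

**Lemma 9** *The polytope $\mathbf P$ has a polynomial-time monotone $(b,c)$-balanced CR scheme with $b=1/1600$ and $c=1/(4q)=\Omega(1/\log\log n)$.*

*Proof* Given a point $bx$ with $x\in\mathbf P$, we extend $x$ to a solution $(x,y,z)$ of Cut-LP by linear programming. We compute the sets $M(j)$ of Lemma 3, and we sample the coloring of Lemma 8 together with its sets $N(j)$. We pick one of the $q$ colors uniformly at random and call its class $G$. None of these steps depends on the input set $A$. The scheme returns
$$\pi_{bx}(A)=\{j\in A\cap G:\ A\cap(N(j)\cup M(j))=\emptyset\}.$$

This set contains no conflicting pair, and it satisfies the condition on the sets $M(j)$. It is therefore feasible by Lemma 4. For each outcome of the random choices, enlarging $A$ can only cause a task $j\in A$ to be rejected. So the scheme is monotone.

A task $j$ in the support of $x$ belongs to $G$ with probability at least $1/(2q)$. Condition on any outcome of the random choices with $j\in G$, and on $j\in\mathbf R(bx)$. The set $N(j)\cup M(j)$ does not contain $j$, and its mass is at most $5C+21=781$. It meets $\mathbf R(bx)$ with probability at most $781b<1/2$. Thus $j$ is kept with probability at least $1/(4q)$, given that it was sampled. □

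Theorem 1 follows from Lemma 1, Lemma 9 and Theorem 4.

## 4 Applications

**Matroid constraints.** We prove Theorem 2 with two further results of [11].

- For every $b\in(0,1]$, a matroid polytope has an efficient monotone CR scheme that is $(b,(1-\exp(-b))/b)$-balanced, and in particular $(b,1-b)$-balanced [11, Theorem 1.4].
- Efficient monotone $(b,c_a)$-balanced schemes for several polytopes combine into an efficient monotone $(b,\prod_ac_a)$-balanced scheme for their intersection [11, Lemma 1.6].

Discard the tasks that are loops in one of the matroids, and intersect $\mathbf P$ with the $\ell$ matroid polytopes. The result is a down-monotone relaxation, and it is solvable by the ellipsoid method.

Set $b=1/(1600(\ell+1))$. Since $b\mathbf P\subseteq\frac1{1600}\mathbf P$, the scheme of Lemma 9 is also $(b,1/(4q))$-balanced. The combined scheme is $(b,c)$-balanced with $c=(1-b)^\ell/(4q)\ge1/(8q)$. Theorem 4 gives the ratio $O((\ell+1)\log\log n)$, which proves Theorem 2.

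**Bag-UFP.** The bag constraints form one partition matroid, so we obtain the following.

**Corollary 1** *Bag-UFP on trees with a non-negative submodular objective has a randomized polynomial-time $O(\log\log n)$-approximation.*

## 5 Lower bounds on the integrality gap

We now prove the two parts of Theorem 3. In this section, $k\ge2$ is an integer parameter unrelated to pathwidth.

### 5.1 The gap of Cut-LP

The recursion and the weights below follow Burling [5] and Walczak [19].

**The instance.** We define rooted trees $T_r$ with weighted tasks, and we let $n_r$ be the number of leaves of $T_r$. The tree $T_0$ is a single vertex, which counts as a leaf, and it has no tasks. To build $T_{r+1}$, take an *outer* copy of $T_r$ with its tasks, and do the following at each of its leaves $a$.

- Attach a new *inner* copy of $T_r$, with its tasks, below $a$ by a *free* edge.
- For each leaf $a'$ of this inner copy, add a new child of $a$ and a task of *rank* $r+1$ from that child to $a'$. The edge to the new child is the *own edge* of this task.

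We multiply the weights in the outer copy by $1/2$ and those in each inner copy by $1/(2n_r)$. Each new task has weight $1/(2n_r^2)$. The total weight grows by $1/2$ in each step, so it equals $k/2$ in $T_k$.

We have $n_{r+1}=2n_r^2$, and hence $n_k=2^{2^k-1}$. Every non-leaf vertex has at least two children, so $T_k$ has $n\le2^{2^k}$ vertices.

Let $m$ be the number of tasks in $T_k$. A task of rank $r$ has demand $(8m)^{k-r}$, and this is also the capacity of its own edge. Free edges have capacity $(8m)^k$. Apart from its own edge, a task uses only free edges and own edges of tasks of smaller rank. So it is big only on its own edge.

**A fractional solution.** Set $x\equiv1/2$ and $y\equiv0$. Set $z(i,Q)=1/2$ if $Q$ contains the own edge of $i$, and $z(i,Q)=0$ otherwise. All tasks together put a load of at most $\frac98u_e$ on each edge $e$, so (1) holds. Constraints (2) and (3) are immediate.

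For (4), suppose that $Q$ contains the own edge of $i$ and a vertex $v\in p_i$. Either that edge is incident to $v$, or $v$ lies below the free edge at $\operatorname{top}(p_i)$. In the second case $\operatorname{top}(Q)=\operatorname{top}(p_i)$. So the own edge of $i$ is one of the at most four edges of $Q$ that are incident to $v$ or to $\operatorname{top}(Q)$, and (4) holds. The value of this solution is $k/4$.

**Integral solutions.** A selected task saturates its own edge. Hence every feasible set satisfies the hypothesis of the next lemma. We say that a leaf is *cut* by $S$ if its path to the root contains the own edge of a task of $S$.

**Lemma 10** *Let $S$ be a set of tasks of $T_r$, none of which uses the own edge of another. Then the weight of $S$ is at most the fraction of the leaves of $T_r$ that are cut by $S$.*

*Proof* The case $r=0$ is trivial. Consider $T_{r+1}$ and a leaf $a$ of its outer copy. Let $\chi_a\in\{0,1\}$ indicate whether $a$ is cut in the outer copy. Let $\beta_a$ be the fraction of the leaves of the inner copy at $a$ that are cut within that copy. Let $\delta_a$ be the fraction of the $n_r$ new tasks at $a$ that belong to $S$.

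A new task in $S$ cannot end in a leaf that is cut within the inner copy, so $\beta_a+\delta_a\le1$. By induction, the weight of $S$ is at most
$$\frac1{n_r}\sum_a\frac{\chi_a+\beta_a+\delta_a}2.$$
Among the $2n_r$ leaves of $T_{r+1}$ below $a$, the fraction that is cut equals 1 if $\chi_a=1$, and $(\beta_a+\delta_a)/2$ otherwise. In both cases it is at least $(\chi_a+\beta_a+\delta_a)/2$. Averaging over $a$ completes the proof. □

Thus $\mathrm{OPT}\le1$, and the gap is at least $k/4\ge\frac14\log\log n$. This proves the first part of Theorem 3.

### 5.2 Arbitrary relaxations

**Windows.** Let $\gamma=k^2$. Define the sequence $\sigma_1=(1)$, and let $\sigma_r$ consist of $\gamma$ copies of $\sigma_{r-1}$ followed by the single entry $r$. Let $L$ be the length of $\sigma_k$, so that $\gamma^{k-1}\le L\le2\gamma^{k-1}$.

The *rank* $\rho(t)$ of a position $t\in\{1,\dots,L\}$ is the $t$-th entry of $\sigma_k$. Its *window* $J_t$ is the interval of positions occupied by the copy of $\sigma_{\rho(t)}$ that ends at $t$. The windows form a laminar family, and all positions of $J_t\setminus\{t\}$ have smaller rank than $t$.

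Let $\omega_t=\gamma^{\rho(t)-k}$. This is the fraction of all positions of rank 1 that lie in $J_t$. There are $\gamma^{k-r}$ positions of rank $r$, so $\sum_t\omega_t=k$.

**The instance.** Let $T$ be the complete $k$-ary tree of depth $L$. An edge of *level* $t$ joins depths $t-1$ and $t$ and has capacity $k^{L-t}$. Each such edge has one task, of rank $\rho(t)$ and demand $k^{L-t}$. The path of this task consists of the edge itself and the edges above it whose levels lie in $J_t$.

For a vertex at depth $t-1$, the tasks of its $k$ child edges form a *group* of weight $\omega_t/k^{t-1}$. Let $f(S)$ be the total weight of the groups that meet $S$. This function is monotone and submodular, and all groups together have weight $k$.

**A fractional solution.** The tasks of any one rank form a feasible set. Indeed, a level $t'$ lies in at most one window $J_t$ of that rank. An edge of level $t'$ then carries $k^{t-t'}$ tasks of demand $k^{L-t}$, which exactly fill its capacity.

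Hence $x\equiv1/k$ is an average of $k$ feasible solutions and belongs to every relaxation. It satisfies $F(x)=k\,(1-(1-1/k)^k)\ge k/2$.

**Lemma 11** *Every feasible set $S$ has $f(S)\le2$.*

*Proof* Walk from the root to a leaf, choosing each child uniformly at random. Position $t$ is *hit* if $S$ meets the group of the vertex visited at depth $t-1$. It is *saturated* if $S$ contains the task of the level-$t$ edge of the walk. Then
$$f(S)=\mathbb E\Bigl[\sum_{t\text{ hit}}\omega_t\Bigr].$$

If $t$ is hit, let $H_t$ be the number of hit positions in $J_t\setminus\{t\}$. Otherwise let $H_t=0$. We claim that $\mathbb E[H_t]\le k$. For $t'\in J_t\setminus\{t\}$, let $\mathcal E_{t'}$ be the event that $t'$ is hit and no earlier position of $J_t$ is saturated.

If $t$ is hit, then a task of $S$ from that group uses all edges of the walk with levels in $J_t\setminus\{t\}$. By feasibility, none of these positions is saturated. So $H_t$ is at most the number of events $\mathcal E_{t'}$ that occur.

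The event $\mathcal E_{t'}$ is determined by the first $t'-1$ steps of the walk. Given this event, $t'$ is the first saturated position of $J_t$ with probability at least $1/k$. At most one position can be the first, so $\sum_{t'}\Pr[\mathcal E_{t'}]\le k$. This proves the claim.

Among the windows of hit positions, the maximal ones are disjoint, so their values $\omega_t$ sum to at most 1. Every other hit position $t'$ lies in $J_t\setminus\{t\}$ for some hit position $t$, and then $\omega_{t'}\le\omega_t/\gamma$. Therefore
$$f(S)\le1+\sum_t\frac{\omega_t}{\gamma}\,\mathbb E[H_t]\le1+\frac{k\cdot k}{\gamma}=2.\qquad\square$$

Every relaxation thus has gap at least $k/4$ on this instance. Since $k^L\le n\le2k^L$, we have $\log\log n=\Theta(k\log k)$, and so $k=\Omega(\log\log n/\log\log\log n)$. This completes the proof of Theorem 3.

## References

1. Adamaszek, A., Chalermsook, P., Ene, A., Wiese, A.: Submodular unsplittable flow on trees. Math. Program. **172**, 565–589 (2018)
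2. Anagnostopoulos, A., Grandoni, F., Leonardi, S., Wiese, A.: Constant integrality gap LP formulations of unsplittable flow on a path. In: IPCO (2013)
3. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**(1), 153–180 (1994)
4. Bonsma, P., Schulz, J., Wiese, A.: A constant-factor approximation algorithm for unsplittable flow on paths. SIAM J. Comput. **43**(2), 767–799 (2014)
5. Burling, J.P.: On coloring problems of families of prototypes. PhD thesis, University of Colorado, Boulder (1965)
6. Călinescu, G., Chakrabarti, A., Karloff, H.J., Rabani, Y.: An improved approximation algorithm for resource allocation. ACM Trans. Algorithms **7**(4), 48 (2011)
7. Chakaravarthy, V.T., Choudhury, A.R., Gupta, S., Roy, S., Sabharwal, Y.: Improved algorithms for resource allocation under varying capacity. In: ESA, pp. 222–234 (2014)
8. Chakrabarti, A., Chekuri, C., Gupta, A., Kumar, A.: Approximation algorithms for the unsplittable flow problem. Algorithmica **47**(1), 53–78 (2007)
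9. Chekuri, C., Ene, A., Korula, N.: Unsplittable flow in paths and trees and column-restricted packing integer programs. In: APPROX/RANDOM, pp. 42–55 (2009)
10. Chekuri, C., Mydlarz, M., Shepherd, F.B.: Multicommodity demand flow in a tree and packing integer programs. ACM Trans. Algorithms **3**(3), 27 (2007)
11. Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. **43**(6), 1831–1879 (2014). Statement numbers refer to arXiv:1105.4593
12. Friggstad, Z., Gao, Z.: On linear programming relaxations for unsplittable flow in trees. In: APPROX/RANDOM, pp. 265–283 (2015)
13. Grandoni, F., Ingala, S., Uniyal, S.: Improved approximation algorithms for unsplittable flow on a path with time windows. In: WAOA (2015)
14. Grandoni, F., Mömke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: STOC (2022)
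15. Harb, E.: Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949 (2026)
16. Kolliopoulos, S.G., Stein, C.: Approximation algorithms for single-source unsplittable flow. SIAM J. Comput. **31**(3), 919–946 (2001)
17. Krawczyk, T., Pawlik, A., Walczak, B.: Coloring triangle-free rectangle overlap graphs with $O(\log\log n)$ colors. Discrete Comput. Geom. **53**(1) (2015). arXiv:1301.0541
18. Pournajafi, P., Trotignon, N.: Burling graphs revisited, part I: New characterizations. Eur. J. Combin. **110** (2023)
19. Walczak, B.: Triangle-free geometric intersection graphs with no large independent sets. Discrete Comput. Geom. **53**(1) (2015). arXiv:1404.0169
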